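# Efficient Bandit Routing Needs Detours

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an efficient algorithm for the bandit shortest path problem can avoid routes that are known in advance to be pointless. Suppose the arc costs of an acyclic network obey the triangle inequality, and call a route a *detour* if a single arc would cut out part of it. A player with full information needs no detours, and neither does a bandit player with unlimited time. We prove that an efficient bandit player does, assuming the randomized Exponential Time Hypothesis. With $T^b$ detours in $T$ rounds, the best regret exponent achievable in polynomial time is $1-b/2$. It is reached by feeding a random subset of the rounds to the algorithm of Abernethy, Hazan and Rakhlin. Without detours, even a fixed cost vector observed without noise cannot be optimized efficiently.

## 1 Introduction

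A dispatcher who wants to learn the quickest way across a city must experiment on her drivers. They may accept an unfamiliar route, since it could turn out to be the best one. They will be less patient with a route that goes from one corner to the next by way of the suburbs. Such a trip can still be useful to the dispatcher, because its duration tells her something about other routes. Can she do without it?

The standard model for her task is the bandit shortest path problem. On each round a player chooses a route and learns only its total cost. Awerbuch and Kleinberg [3] gave an efficient algorithm with regret of order $T^{2/3}$, and Dani et al. [7] showed that $\sqrt T$ is possible if computation is free. Abernethy, Hazan and Rakhlin [2] obtained $\sqrt T$, up to logarithms, in polynomial time. Later work reached this rate on every action set over which linear functions can be optimized efficiently [10, 13, 20]. These results suggest that bandit feedback creates no computational difficulty of its own.

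The algorithm of [2], however, works in the interior of the flow polytope, and it plays whichever routes come out of a flow decomposition. It has no way to exclude a route that is certain to be no better than another. In the full-information game this is harmless, since such a route can be repaired before it is played. In the bandit game the repair also changes the observation.

We show that the waste cannot be avoided. Our setting is an acyclic network whose costs satisfy the triangle inequality. Here the offline problem is an ordinary shortest path computation, and pointless routes are easy to recognize and repair. Even so, an efficient player with regret near $\sqrt T$ must sometimes take $T^{1-o(1)}$ of them, while an inefficient one needs none.

The earlier hardness results known to us are of a different kind. With negative costs and cycles, the offline problem is already hard, as Maiti et al. [17] point out. The lower bounds of Hazan and Koren [11] and Kale et al. [16] hold even with full information. The closest work is that of Kakade, Kalai and Ligett [14]. Their bandit algorithm for nonnegative costs must be given an exploration basis, which a black-box oracle may not provide. Our instances are explicit graphs, and we know of no earlier routing problem that becomes intractable only because of bandit feedback.

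## 2 Notation and Motivation

Let $G=(V,E)$ be a directed acyclic graph with $m\ge2$ arcs, a source $\mathsf s$ and a sink $\mathsf t$. A *route* is a directed path from $\mathsf s$ to $\mathsf t$. For $\mathbf f\in\mathbb R_{\ge0}^E$ and a path $\pi$, let $\mathbf f(\pi)$ be the total cost of its arcs. We call $\mathbf f$ *metric* if
$$\mathbf f(u,v)\le \mathbf f(\pi)\quad\text{for every arc $(u,v)$ and every path $\pi$ from $u$ to $v$.}$$

A route is a *detour* if some arc joins two non-consecutive vertices on it. Otherwise it is *direct*. By taking such arcs repeatedly, we can turn any route $p$ into a direct route $p^\circ$ in polynomial time. Then $\mathbf f(p^\circ)\le\mathbf f(p)$ for every metric $\mathbf f$.

The Adversary fixes metric vectors $\mathbf f_1,\dots,\mathbf f_T$ under which every route costs at most 1. The Player knows $G$ and $T$. On each round $t$,

- the Player chooses a route $p_t$;
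- the Player pays $\mathbf f_t(p_t)$ and observes only this number.

We keep track of two quantities:
$$R_T=\sum_{t=1}^T\mathbf f_t(p_t)-\min_p\sum_{t=1}^T\mathbf f_t(p),\qquad D_T=\#\{t:p_t\text{ is a detour}\}.$$
A player *attains* $(a,b)$ if there is a constant $c$ such that, on every instance,
$$\mathbb E R_T\le m^cT^a\qquad\text{and}\qquad \mathbb E D_T\le m^cT^b.$$

Our lower bounds assume the randomized Exponential Time Hypothesis (rETH) [12, 8]. It states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$ with error probability at most $1/3$.

### 2.1 Players Who Need No Detours

With full information, one can run the algorithm of Kalai and Vempala [15] and play $p^\circ$ whenever it proposes $p$. This takes polynomial time and has regret $\mathrm{poly}(m)\sqrt T$.

With unlimited time, one can list all direct routes. Bubeck et al. [5] achieve bandit regret $O(\sqrt{mT\log N})$ on any $N$ actions in $\mathbb R^m$ whose losses are bounded by 1. Here $N\le2^m$, and some best route is direct, so the regret is $O(m\sqrt T)$.

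If the cost vector is fixed, unlimited time gives more. Some $m$ or fewer direct routes span all the others, and their costs determine an optimal route.

### 2.2 The Dilemma of the Adversary

Finding a chordless path through a prescribed vertex is NP-hard [4], as is finding a directed simple path through one [9]. This suggests hiding the best route behind a satisfiability problem. The difficulty is that the Adversary must make the hidden route *cheap*. A Player who learns the costs then finds it by a shortest path computation.

The Adversary must therefore conceal the costs too. All direct routes that the Player can find must have costs that say nothing about the hidden route. There are many such routes, because every incorrect attempt at the hidden route can be repaired into one. Their costs must all be controlled by a single vector that is nonnegative, metric and polynomially bounded.

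## 3 Main Result

We begin with the lower bound and then give an algorithm that matches it. Section 4 constructs the hard networks, and Section 5 explains the idea behind them. Section 6 extends the result to loop-free routing and to undirected graphs. The lower bounds are proved in Section 7 and the upper bound in Section 8.

**Theorem 3.1.** *Assume rETH, and let $0\le b<1$ and $0\le a<1-b/2$. No player with total running time $(mT)^{o(\log(mT))}$ attains $(a,b)$. This holds even if the costs are fixed, apart from a varying toll on one arc that every route uses.*

In particular, no polynomial-time player that avoids detours has regret $\mathrm{poly}(m)T^{1-\epsilon}$ for any $\epsilon>0$. Against such a player the toll is unnecessary.

**Theorem 3.2.** *Assume rETH. Let $\mathbf f$ be an unknown metric vector with integer entries in $[0,m^3]$, and suppose the exact cost of any direct route can be queried. No algorithm running in time $m^{o(\log m)}$ finds a cheapest route with probability at least $1/2$ on every instance. The same holds for approximation within any multiplicative factor.*

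For the upper bound we use the following result ([2], Theorem 3.1 and Section 7). On an acyclic graph there is a polynomial-time bandit player $\mathcal A$ with expected regret $O(m^{3/2}\sqrt{D\log D})$ over $D\ge2$ rounds, against any fixed sequence with route costs in $[0,1]$. Any of its routes may be a detour.

**Algorithm 1** Routing with a Budget of Detours

> Input: an integer $2\le D\le T$.
>
> Split the rounds into $D$ periods of length $\lceil T/D\rceil$, padding with rounds of zero cost.
>
> For $j=1$ to $D$:
>
> 1. Get the next route $\pi_j$ from $\mathcal A$.
> 2. Draw a round $\tau_j$ uniformly from period $j$.
> 3. Play $\pi_j$ on round $\tau_j$ and $\pi_j^\circ$ on the other rounds of the period.
> 4. Give $\mathcal A$ the cost observed on round $\tau_j$.

**Theorem 3.3.** *Algorithm 1 runs in polynomial time, takes at most $D$ detours, and satisfies*
$$\mathbb ER_T=O\Big(m^{3/2}\,T\sqrt{\tfrac{\log D}{D}}\Big).$$

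Thus for $0\le b<1$, every $a>1-b/2$ is attained efficiently and, under rETH, no $a<1-b/2$ is. If each detour is fined one unit, the best efficient exponent for regret plus fines is $2/3$, as it was for plain regret before [2]. Unlimited computation achieves $1/2$.

## 4 A Network for Each Formula

Let $\varphi$ be a 3-CNF formula with $r^2$ variables and no repeated clauses. Split the variables into groups $1,\dots,r$, each of size $r$. Such grouping is standard in quasi-polynomial lower bounds (e.g. [1]). We write an assignment as $w=(w_1,\dots,w_r)$ with $w_k\in\{0,1\}^r$, and add a dummy value $w_0=0^r$.

### 4.1 The Graph

The graph consists of *blocks*, arranged in a complete binary tree with depths $1,\dots,r$. Each block has a *type*. The root has type $(0,1)$. A block of depth $k<r$ and type $(i,j)$ has a left child of type $(i,k+1)$ and a right child of type $(k+1,j)$. This passing down of endpoints is borrowed from Savitch's recursion [19].

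An *option* for a block of type $(i,j)$ is a pair $o=(\alpha,\beta)$ of strings in $\{0,1\}^r$. We read it as a guess of $(w_i,w_j)$. Exactly one of $i,j$ equals the depth $k$ of the block, so each option assigns values to group $k$.

A block $X$ has a layer of entrances $P_X(o)$ and a layer of exits $Q_X(o)$, with one of each for every option. The layers between them are as follows.

- If $X$ has left child $Y$ and right child $Z$, they are the layers of $Y$ followed by those of $Z$.
- If $X$ is a leaf, they form its *checker*. This consists of a vertex $u_X$, then one layer per clause, then a vertex $v_X$. A clause layer has one vertex for each literal of the clause.

Two vertices $\mathsf s,\mathsf s'$ precede the root, and $\mathsf t$ follows it.

*Ordinary arcs* join consecutive layers. We include $\mathsf s\to\mathsf s'$, all arcs from $\mathsf s'$ to the root's entrances, and all arcs from the root's exits to $\mathsf t$. A block $X$ with children $Y,Z$ has, for all strings $\alpha,\beta,\gamma$ and all options $o,o'$, the arcs
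$$\underbrace{P_X(\alpha,\beta)\to P_Y(\alpha,\gamma)}_{\text{down}},\qquad \underbrace{Q_Y(o)\to P_Z(o')}_{\text{middle}},\qquad \underbrace{Q_Z(\gamma,\beta)\to Q_X(\alpha,\beta)}_{\text{up}}.$$
A leaf $X$ has down arcs $P_X(o)\to u_X$ and up arcs $v_X\to Q_X(o)$. It also has all arcs between consecutive layers of its checker.

The remaining arcs are *jumps*, and each skips at least one layer. A block $X$ of depth $k$ owns two kinds.

- For all $o\ne o'$, there is a jump $P_X(o)\to Q_X(o')$.
- Let $y$ be a literal vertex in any checker inside $X$ whose variable belongs to group $k$. For each option $o$ that makes $y$ false, there are jumps $P_X(o)\to y$ and $y\to Q_X(o)$. We say that $o$ *rejects* $y$.

The graph is acyclic, has $2^r\le m\le2^{O(r)}$ arcs, and can be built in time $2^{O(r)}$.

### 4.2 The Costs

Put $\sigma_k=7^{k-1}$ and fix an assignment $w$. For a block $X$ of type $(i,j)$ and an option $o=(\alpha,\beta)$, define
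$$\lambda_X(o)=\mathbf 1[\alpha\ne w_i],\qquad \rho_X(o)=\mathbf 1[\beta\ne w_j].$$
The option is *correct* if both vanish, and *wrong* otherwise. The table defines a cost vector $\mathbf f_w$. In it, $X$ has depth $k$, and $Y,Z$ are its children if it has any.

| Arc | Cost under $\mathbf f_w$ |
|---|---|
| $\mathsf s\to\mathsf s'$ | $0$ |
| $\mathsf s'\to P_{\rm root}(o)$ | $\lambda_{\rm root}(o)$ |
| $Q_{\rm root}(o)\to\mathsf t$ | $\rho_{\rm root}(o)$ |
| down arc from $P_X(o)$, or up arc into $Q_X(o)$ | $3\sigma_k(\lambda_X(o)+\rho_X(o))$ |
| middle arc $Q_Y(o)\to P_Z(o')$ | $\sigma_{k+1}(\rho_Y(o)+\lambda_Z(o'))$ |
| ordinary arc within a checker | $3\sigma_r$ if it touches a literal false under $w$, else $0$ |
| jump $P_X(o)\to Q_X(o')$ | $\sigma_k(3-\lambda_X(o)-\rho_X(o'))$ |
| jump $P_X(o)\to y$ | $\sigma_k(3-\lambda_X(o))$ |
| jump $y\to Q_X(o)$ | $\sigma_k(3-\rho_X(o))$ |

We also define a vector $\mathbf g$ that does not depend on $w$. It equals $3\sigma_k$ on the jumps owned by blocks of depth $k$, and zero on ordinary arcs. All entries of $\mathbf f_w$ and $\mathbf g$ are integers between $0$ and $7^r\le m^3$. So every path costs at most $W:=m^4$ under either vector.

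Call a direct route *revealing* if it visits $u_X$ for some leaf $X$. The following properties are proved in Section 7.

**Proposition 4.1.** *For every assignment $w$:*

1. *The vector $\mathbf f_w$ is metric.*
2. *If $w$ satisfies $\varphi$, some route has cost zero under $\mathbf f_w$.*
3. *From any revealing route one can read off a satisfying assignment of $\varphi$.*
4. *Every direct route $p$ that is not revealing has $\mathbf f_w(p)=\mathbf g(p)\ge3$.*

## 5 Sketch of Proof

Proposition 4.1 lets us run the Player without knowing $w$. We answer its direct routes using $\mathbf g$, and these answers are exact until it has solved $\varphi$. Detours do carry information about $w$. However, a random toll of size about $W\sqrt D$ hides what $D$ of them would reveal. After rescaling costs to $[0,1]$, each non-revealing direct route still incurs regret of order $1/(W\sqrt D)$.

Here is why the network has this shape. A route guesses an option on entering a block. The jumps ensure that a direct route passing through a checker has made guesses that satisfy every clause. The triangle inequality then forces us to charge a fee for wrong guesses, since otherwise a jump would cost more than a path it bypasses. A Player who could measure these fees would find $w$ one group at a time.

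We therefore refund the fees. A non-revealing route must jump over every checker, and we pay the refunds on its jumps. But a jump's cost can depend only on the guesses recorded at its two ends, which amount to $O(\log m)$ bits. It cannot refund the fees of all the blocks around it.

This is why a block has two children. The left child refunds the fee for $\alpha$, and the right child refunds the fee for $\beta$. Each child has to remember only one of its parent's guesses, so it has room for a new one. Costs must stay nonnegative after the refunds, which makes them grow by a constant factor per level. After $r$ levels, the size and the costs are both $2^{O(r)}$, while each checker tests $r^2$ variables.

## 6 Application to Other Routing Problems

### 6.1 Loop-Free Routes

Consider a directed graph, possibly with cycles, with a given set of permitted turns between consecutive arcs. Costs are attached to turns. An *itinerary* is a walk from the source to the sink that uses only permitted turns. Suppose that *loops never pay*: removing a loop from an itinerary gives an itinerary of no greater cost. Dijkstra's algorithm then finds an optimal loop-free itinerary.

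**Corollary 6.1.** *Theorem 3.1 holds in this model, with $D_T$ counting the itineraries that repeat a vertex.*

*Proof.* Fix a topological order of $G$, and create a junction $z_{uv}$ for each arc $(u,v)$. Replace each vertex $v$ by a directed path with its own two endpoints, called the street of $v$. This street first passes through the junctions $z_{uv}$ in decreasing order of $u$. It then passes through the junctions $z_{vx}$ in decreasing order of $x$.

Continuing along a street is free. The only other permitted turn at $z_{uv}$ is from street $u$ to street $v$, at cost $\mathbf f(u,v)$. Itineraries from the start of street $\mathsf s$ to the end of street $\mathsf t$ correspond bijectively to routes of $G$, with the same costs.

Suppose a route contains $u$ and $v$ non-consecutively, and $(u,v)$ is an arc. The successor of $u$ on the route precedes $v$, so the itinerary passes $z_{uv}$ before leaving street $u$. The predecessor of $v$ follows $u$, so the itinerary passes $z_{uv}$ again after joining street $v$. Conversely, every repeated vertex arises in this way.

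So looping itineraries are exactly the detours. Removing a loop amounts to taking the arc $(u,v)$, which does not increase a metric cost. The new graph has size $O(m)$. □

### 6.2 Undirected Graphs

In an undirected graph, routes are simple paths and direct routes are induced paths. A cost vector is metric if no edge costs more than a path between its ends. The $\sqrt T$ rate requires detours here too.

**Corollary 6.2.** *Theorem 3.1 holds for undirected graphs under the additional condition $a<2/3$.*

The proof is a small change to that of Theorem 3.1, and we give it in Section 7.5.

## 7 Proof of the Lower Bound

### 7.1 The Triangle Inequality

We prove part 1 of Proposition 4.1. An ordinary arc is the only path between its ends, so only jumps need checking. Consider a jump owned by a block $X$ of depth $k$. Let $\pi$ be a path with the same ends and at least two arcs.

Suppose the jump is $P_X(o)\to Q_X(o')$. Since $o\neq o'$, one of the two options is wrong. If $o$ is wrong, the first arc of $\pi$ is either a down arc of cost at least $3\sigma_k$, or a jump to a literal of cost $\sigma_k(3-\lambda_X(o))$. Either costs at least as much as our jump. If $o'$ is wrong, the same argument applies to the last arc of $\pi$.

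Suppose the jump is $P_X(o)\to y$. If $\pi$ starts with a jump, that jump leads to a literal and costs the same as ours. If $\pi$ starts with a down arc and $o$ is wrong, that arc costs at least $3\sigma_k$.

In the remaining case $o$ is correct, so $y$ is false under $w$. All jumps into $y$ start at entrances of $X$, so the last arc of $\pi$ is an ordinary checker arc. It costs $3\sigma_r\ge3\sigma_k$. The jumps $y\to Q_X(o)$ are symmetric.

For part 2, choose the correct option in every block and a true literal in every clause layer. These vertices are joined by ordinary arcs of cost zero.

### 7.2 The Shape of a Direct Route

**Lemma 7.1.** *Suppose a direct route visits $P_X(o)$ and $Q_X(o')$. Its segment $\pi$ between these vertices has one of three forms.*

- (i) *We have $o\ne o'$, and $\pi$ is a single jump.*
- (ii) *We have $o=o'$, and $\pi$ consists of two jumps $P_X(o)\to y\to Q_X(o)$.*
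- (iii) *We have $o=o'$, and $\pi$ contains no literal rejected by $o$. If $X$ is a leaf, $\pi$ visits every layer of its checker. Otherwise $\pi$ visits an entrance and an exit of each child, using a down arc, a middle arc and an up arc.*

*Proof.* A direct route uses every arc that joins two of its vertices. If $o\ne o'$, this gives (i). If $o=o'$ and $\pi$ contains a literal rejected by $o$, it gives (ii).

Otherwise $\pi$ uses no jump owned by $X$. It uses no jump owned by a proper ancestor either, since such a jump has an end outside the layers of $X$. Any jump in $\pi$ therefore lies within one child of $X$. This gives (iii). □

Every route visits an entrance and an exit of the root. Let $p$ be revealing, with $u_X\in p$, and let $X_1,\dots,X_r=X$ be the chain of blocks from the root to $X$. Segments of forms (i) and (ii) do not contain $u_X$. By induction on $k$, the route therefore crosses each $X_k$ in form (iii), with some option $o_k$.

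Give group $k$ the values specified by $o_k$. The route visits a literal of every clause in the checker of $X$, and none of these literals is rejected. So the assignment satisfies $\varphi$, which proves part 3.

### 7.3 Cancellation of the Fees

**Lemma 7.2.** *Let $p$ be direct and not revealing. If $X$ has depth $k$ and $p$ contains a segment $\pi$ from $P_X(o)$ to $Q_X(o')$, then*
$$\mathbf f_w(\pi)=\mathbf g(\pi)-\sigma_k\big(\lambda_X(o)+\rho_X(o')\big).\tag{1}$$

*Proof.* We use induction from the leaves upward. For forms (i) and (ii), Equation (1) follows from the table.

In form (iii), $X$ is not a leaf, because $p$ is not revealing. Write $\lambda=\lambda_X(o)$ and $\rho=\rho_X(o)$. Let $\pi_Y$ be the segment from $P_Y(o_1)$ to $Q_Y(o_2)$ in the left child. Let $\pi_Z$ be the segment from $P_Z(o_3)$ to $Q_Z(o_4)$ in the right child.

A down arc preserves the first string of an option, and $Y$ inherits the first entry of the type of $X$. Hence $\lambda_Y(o_1)=\lambda$. In the same way, $\rho_Z(o_4)=\rho$. The down and up arcs together cost $6\sigma_k(\lambda+\rho)$, and $\sigma_{k+1}=7\sigma_k$. By the induction hypothesis,
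$$\begin{aligned}\mathbf f_w(\pi)={}&6\sigma_k(\lambda+\rho)+7\sigma_k\big(\rho_Y(o_2)+\lambda_Z(o_3)\big)\\&+\mathbf g(\pi_Y)-7\sigma_k\big(\lambda+\rho_Y(o_2)\big)\\&+\mathbf g(\pi_Z)-7\sigma_k\big(\lambda_Z(o_3)+\rho\big)\\={}&\mathbf g(\pi)-\sigma_k(\lambda+\rho).\qquad\square\end{aligned}$$

At the root we have $\sigma_1=1$, so the arcs from $\mathsf s'$ and into $\mathsf t$ cancel the last term of (1). Thus $\mathbf f_w(p)=\mathbf g(p)$. The route skips a layer, so it uses a jump and $\mathbf g(p)\ge3$. This completes the proof of Proposition 4.1.

### 7.4 Proofs of Theorems 3.1 and 3.2

Given a formula on $\nu$ variables, pad it to $r^2$ variables, where $r=\lceil\sqrt\nu\rceil$, and build its network.

*Proof of Theorem 3.2.* Run the supposed algorithm and answer its queries using $\mathbf g$. Accept if it queries a revealing route, or if it outputs a route $p$ for which $p^\circ$ is revealing. By part 3 of Proposition 4.1, we never accept an unsatisfiable formula.

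If $w$ satisfies $\varphi$, our answers agree with $\mathbf f_w$ until the first revealing query. Under $\mathbf f_w$ the optimum is zero, so any successful output $p$ has $\mathbf f_w(p^\circ)=0$. By part 4, $p^\circ$ is then revealing. We therefore accept with probability at least $1/2$, in time $m^{o(\log m)}=2^{o(\nu)}$. Two independent runs contradict rETH. □

For Theorem 3.1 we need the random toll. For an integer $K\ge2W$, let $\mu_K$ be the distribution on $\{0,\dots,2K\}$ with
$$\mu_K(K+x)\propto(K-|x|)^2.$$
The following lemma is a standard Hellinger distance calculation, given in the Appendix.

**Lemma 7.3.** *An algorithm makes a bounded number of adaptive queries $p_t$. In one experiment the answers are $\mathbf f_w(p_t)+\xi_t$, and in another they are $\mathbf g(p_t)+\xi_t$, with independent $\xi_t\sim\mu_K$. Suppose that on every run at most $D$ answered queries have $\mathbf f_w(p_t)\ne\mathbf g(p_t)$. Then the two transcripts are within total variation distance $\sqrt{3D}\,W/K$.*

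*Proof of Theorem 3.1.* Suppose a player attains $(a,b)$ with constant $c$. Set
$$T=m^C,\qquad D=\lceil8m^cT^b\rceil,\qquad K=\lceil20W\sqrt D\rceil,\qquad B=W+2K.$$
Then $B=O(m^{4+c/2}T^{b/2})$. Since $b<1$ and $a+b/2<1$, we can fix an integer $C$ such that, for all large $m$,
$$D\le T/2\qquad\text{and}\qquad T/B\ge8m^cT^a.\tag{2}$$

We run the player under the following stopping rule. Declare *success* as soon as it proposes a revealing route. Declare failure as soon as it proposes its $(D+1)$-st detour, or when the $T$ rounds are over.

*The real game.* Suppose $w$ satisfies $\varphi$. Let $\mathbf e$ be the indicator of the arc $(\mathsf s,\mathsf s')$, and put
$$\mathbf f_t=(\mathbf f_w+\xi_t\mathbf e)/B,\qquad \xi_t\sim\mu_K\text{ independently}.\tag{3}$$
These vectors are metric, and every route costs at most 1. The tolls can be drawn in advance, so the player's guarantees apply. All routes pay the same toll, and hence over the full game
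$$R_T=\frac1B\sum_{t=1}^T\mathbf f_w(p_t)\ge0.$$

By Markov's inequality, $D_T>D$ has probability at most $1/8$. If failure occurs with $D_T\le D$, then at least $T/2$ of the routes are direct and not revealing. In that case $R_T\ge3T/(2B)$, which has probability at most $1/8$ by (2) and Markov's inequality. So success has probability at least $3/4$.

*The simulated game.* Now answer each route $p_t$ with $(\mathbf g(p_t)+\xi_t)/B$. This requires no knowledge of $w$. Among the routes answered before stopping, $\mathbf f_w$ and $\mathbf g$ can differ only on detours, and there are at most $D$ of those. By Lemma 7.3, success has probability at least $3/4-\sqrt3/20>1/2$.

If $\varphi$ is unsatisfiable, success is impossible. We cut the player off if it exceeds its time bound, which does not affect the real game. The tolls can be sampled from fair coins with negligible error. Since $mT=2^{O(r)}$, the simulation takes time $2^{o(r^2)}=2^{o(\nu)}$. Two independent runs contradict rETH. □

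### 7.5 Proof of Corollary 6.2

Forget the directions of the arcs. Number the layers consecutively, and let $\mathbf h(e)\ge1$ be the difference between the layer numbers of the ends of $e$. Routes that always move forward have a common value $h_0$ of $\mathbf h$. Every other route has $\mathbf h(p)\ge h_0+2$. Replace (3) by
$$\mathbf f_t=\frac{B\mathbf h+\mathbf f_w+\xi_t\mathbf e}{(m^2+1)B}.$$

Every route costs at most 1. These vectors are also metric. Indeed, forward paths between the ends of an edge were handled in Section 7.1. Any other path adds at least $2B$ through the first term of the numerator, which exceeds the other terms for that edge.

A route with a backward step incurs regret at least $2/(m^2+1)$, and no round has negative regret. So the expected number of such routes is at most $(m^2+1)m^cT^a$. We count them as detours. The remaining routes are the direct routes of the directed graph.

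The proof of Theorem 3.1 now applies, with the known term $B\mathbf h$ included in the simulated answers. It loses only factors polynomial in $m$, and $b$ is replaced by $\max(a,b)$. The required inequality $2a+\max(a,b)<2$ holds by assumption. □

## 8 The Efficient Player

Algorithm 1 uses the blocking device of Awerbuch and Kleinberg [3]. The rate $T/\sqrt D$ is familiar from label-efficient prediction [6], where only $D$ rounds are observed.

*Proof of Theorem 3.3.* Each period contains at most one detour. Let $\ell=\lceil T/D\rceil\le2T/D$, and let $p^*$ be a best route. The route $\pi_j$ is independent of $\tau_j$, and repairing it never increases its cost. Therefore
$$\mathbb ER_T\le\ell\;\mathbb E\sum_{j=1}^D\big(\mathbf f_{\tau_j}(\pi_j)-\mathbf f_{\tau_j}(p^*)\big).$$
Conditionally on $\tau_1,\dots,\tau_D$, the player $\mathcal A$ faces a fixed sequence. So the right side is $O(\ell\,m^{3/2}\sqrt{D\log D})$. □

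Algorithm 1 discards most of its observations. Doing so is what held back the early bandit algorithms [3, 18], as discussed in Section 2.2 of [2]. Theorem 3.1 shows that, under a budget of detours, no efficient use of the discarded observations improves the exponent.

Our results leave two questions open. First, the lower bound on running time is $m^{\Omega(\log m)}$, at horizons polynomial in $m$, and we do not give a detour-free algorithm that matches it. Second, Corollary 6.1 uses turn restrictions and turn costs. It does not settle loop-free routing when all turns are permitted and the costs are nonnegative numbers on the arcs.

## A Proofs

*Proof of Lemma 7.3.* The affinity of two discrete distributions is $A(\mu,\mu')=\sum_x\sqrt{\mu(x)\mu'(x)}$. Their total variation distance is at most $\sqrt{2(1-A)}$.

Let $\psi(x)=\max(K-|x|,0)$ on the integers. Then
$$\|\psi\|_2^2=\frac{2K^3+K}{3},\qquad \|\psi-\psi(\cdot-1)\|_2^2=2K.$$
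By the triangle inequality, $\|\psi-\psi(\cdot-d)\|_2^2\le2Kd^2$ for every integer $d$. If $|d|\le W$, the affinity between $\mu_K$ and its shift by $d$ is therefore
$$1-\frac{\|\psi-\psi(\cdot-d)\|_2^2}{2\|\psi\|_2^2}\ \ge\ \kappa:=1-\frac{3W^2}{2K^2}.$$

Fix the algorithm's coins, so that each history determines the next query. The two answer distributions have affinity 1 if $\mathbf f_w$ and $\mathbf g$ agree on that query, and at least $\kappa$ otherwise.

Consider a history after which at most $j$ further disagreements can occur. By backward induction on the length of the history, the two distributions of its continuation have affinity at least $\kappa^j$. The full transcripts thus have affinity at least
$$\kappa^D\ge1-\frac{3DW^2}{2K^2}.$$
Their distance is at most $\sqrt{3D}\,W/K$, and averaging over the coins preserves this bound. □
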